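# Cube-Root Regret for Distributed Power Control in Arbitrarily Varying Multi-Carrier Cognitive Radio Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users who share a multi-carrier uplink under convex, Lipschitz interference prices play a potential game. We ask how well a fixed set of users can maximize its potential when gains and noise follow an arbitrary sequence, chosen in advance and bounded away from zero and infinity. Each user observes its own gains and the total received power exactly, and there is no control channel. Standard distributed learning guarantees regret $O(\sqrt T)$ over $T$ slots against the best fixed joint power profile. We give a randomized distributed policy with expected regret $O(T^{1/3}\log^2T)$, including for nonsmooth prices. We also show that the exponent is optimal. With three or more users, flat-rate pricing and a nondegeneracy condition, every distributed policy incurs regret $\Omega(T^{1/3})$, however it encodes information in its transmit powers. A central controller attains $O(\log T)$ in the same setting. Finally, the upper bound tolerates independent, unbiased errors of size $T^{-1/3}$ in the users' gain estimates, whereas errors of fixed size can force regret $\Omega(\sqrt T)$.

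## I. Introduction

Cognitive radio lets unlicensed secondary users (SUs) transmit in bands that belong to primary users (PUs), as long as the resulting interference is kept under control [2]. The SUs have no common scheduler and know little about each other. Their environment is also hard to model: PUs come and go, terminals move, and today's channel statistics need not hold tomorrow.

Pricing is a standard way to manage such systems. Building on [3], the authors of [1] showed that SUs who pay convex prices on a multi-carrier uplink play a game with a concave potential. They proposed an exponential learning algorithm driven by local signal-to-interference-and-noise ratio (SINR) measurements, and analyzed it for static and ergodic channels. They left open how the system behaves under arbitrarily varying channels and under imperfect measurements.

For arbitrary channels, the usual criterion is regret against the best fixed power profile. The authors of [4], [5] derived no-regret policies for a focal user, with regret $O(\sqrt T)$. By concavity, their linearized bounds add up to an $O(\sqrt T)$ bound on the regret of the whole system, measured in the potential. The authors of [6] obtained the same order for teams that exchange messages over a graph. To our knowledge, no better exponent has been published for the feedback model of [1].

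However, achievable rates are logarithmic in the received power, and a central learner can turn this curvature into $O(\log T)$ regret [7]. The authors of [8] recently obtained polylogarithmic regret for agents that exchange messages in every round. In both cases, the learners pool their gradients to find out in which directions the objective is curved. SUs cannot do this for free, because they reach each other only by perturbing the powers they are trying to optimize. Saving on communication is difficult against an adversary [9], and payoff observations alone cannot beat $\sqrt T$ even for smooth, strongly concave objectives [10].

In this paper, we determine the optimal regret exponent for this problem. Section II presents the model, in which the channel sequence is bounded and does not react to the users. In Section III, we give a policy with regret $O(T^{1/3}\log^2T)$. We also prove a lower bound of order $T^{1/3}$ for nondegenerate flat-rate systems with at least three users. Section IV treats imperfect channel estimates. The policy has the following features:

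1. *Locality:* it needs only own-channel and SINR measurements.
2. *Generality:* it accepts all convex, Lipschitz flat and user-specific prices, including violation pricing.
3. *Robustness:* it makes no statistical assumption on the channel.

Several ingredients are borrowed. Signalling through actions appears in coded power control [11] and in multi-player bandits [12], [13]. We also use continuous exponential weights [7], [14], probing along the axes of a local ellipsoid [15], tangent-plane models [16] and importance weighting [17]. Hiding a change in a poorly explored time window is a known lower bound device [18]. The main new step in the upper bound is a sequence of randomized bets whose expected profit cancels the cost of communicating rarely. The main new step in the lower bound is a channel perturbation that no pair of users can detect on its own.

## II. System Model

Consider $K$ users who transmit to a common receiver over $S$ subcarriers, and let $d=KS$. User $k$ chooses its powers in
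$$\mathcal X_k=\Big\{p_k\in\mathbb R_+^S:\ \sum\nolimits_s p_{ks}\le P_k\Big\},\qquad P_k>0,$$
and we write $\mathcal X=\prod_k\mathcal X_k$. In slot $t=1,\dots,T$, the gains and the background noise (which includes the PUs' signals) satisfy
$$g_{ks}(t)\in[g_-,g_+],\qquad \sigma_s^2(t)\in[\sigma_-^2,\sigma_+^2],$$
where $0<g_-<g_+$ and $0<\sigma_-<\sigma_+$. We call such channel states *admissible*. The sequence of states is arbitrary, but it is fixed before play begins.

The total received power on subcarrier $s$ is $z_s=\sigma_s^2(t)+\sum_kg_{ks}(t)p_{ks}$. In vector form,
$$z_t(p)=\sigma^2(t)+A_tp ,$$
where the $S\times d$ matrix $A_t$ collects the gains. The SINR of user $k$ is $\mathsf{sinr}_{ks}=g_{ks}p_{ks}/(z_s-g_{ks}p_{ks})$, and its utility is
$$\sum\nolimits_s\log(1+\mathsf{sinr}_{ks})-\pi_0(z)-\pi_k(p_k).$$
The *flat price* $\pi_0$ and the *user-specific prices* $\pi_k$ are convex and Lipschitz. Two examples adapted from [1] are linear pricing and violation pricing, with interference tolerances $I_s$:
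$$\pi_0^{\rm LP}(z)=\lambda_0\sum\nolimits_s z_s/I_s,\qquad \pi_0^{\rm VP}(z)=\lambda_0\sum\nolimits_s[z_s/I_s-1]_+ .$$
In [1], the flat price is a function of $z-\sigma^2$. The two conventions describe the same class of games when the noise is constant, and also when the price is linear.

Let $F(z)=\sum_s\log z_s-\pi_0(z)$ and $\pi(p)=\sum_k\pi_k(p_k)$. As in [1], the game in slot $t$ has the exact potential
$$V_t(p)=F(z_t(p))-\pi(p).$$
Every maximizer of $\sum_tV_t$ is therefore a Nash equilibrium of the time-averaged game. Without prices, $V_t(p)-\sum_s\log\sigma_s^2(t)$ is the sum-rate achieved at $p$ by successive decoding. We measure performance by the *collective regret*
$$\operatorname{Reg}_T=\max_{p\in\mathcal X}\sum_{t=1}^TV_t(p)-\mathbb E\sum_{t=1}^TV_t(p(t)). \tag{1}$$

After slot $t$, user $k$ observes its own gains $g_k(t)$ and the vector $z(t)=z_t(p(t))$. For positive powers this is the feedback of [1], since $z_s=g_{ks}p_{ks}(1+1/\mathsf{sinr}_{ks})$. A policy is *distributed* if each $p_k(t)$ is a function of user $k$'s past observations and a shared random seed. The horizon, the prices, the power budgets and the channel bounds are known to all users.

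All received powers lie in $[\sigma_-^2,z_+]$, where $z_+=\sigma_+^2+g_+\sum_kP_k$. On this range, $F$ is strongly concave with modulus $\mu=z_+^{-2}$. Fix bounded measurable selections $F'$ and $\pi_k'$ of supergradients of $F$ and subgradients of $\pi_k$, and put
$$v_t(p)=A_t^\top F'(z_t(p))-\pi'(p).$$
The $(k,s)$ entry of $A_t^\top F'(z)$ is $g_{ks}(t)F_s'(z)$, which user $k$ can compute. For all $p,p'\in\mathcal X$, we have
$$V_t(p')\le V_t(p)+\langle v_t(p),p'-p\rangle-\tfrac\mu2\|A_t(p'-p)\|^2. \tag{2}$$
For $K\ge2$, the matrix $A_t$ has a kernel, so $V_t$ need not be strongly concave.

Throughout, $T\ge3$ and $\Lambda=\log T$. The letters $c,C$ denote positive constants that may depend on $K$, $S$, the budgets, the channel bounds and the prices, but not on $T$ or the channel sequence.

## III. Learning and Regret Analysis

### A. Exponential learning with surveys and bets

Our policy uses two consequences of the fact that all users observe $z(t)$. First, when they play a commonly known profile, they all learn its potential value.

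Second, they can exchange bits. Let every user transmit $P_k/(2S)$ on every subcarrier. To send a bit $a\in\{\pm1\}$, one user multiplies its power on subcarrier 1 by $1+a\xi_t/2$ for $\lceil c_3\Lambda\rceil$ slots, where the $\xi_t$ are shared random signs. Everyone, including the sender, adopts the sign of $\sum_t\xi_tz_1(t)$ as the decoded bit. We call this procedure *broadcasting*.

The users maintain a common concave score function $\Psi$ on $\mathcal X$ and update it once per epoch. Let $J=\{\pm1,\dots,\pm d\}$ and $J_0=J\cup\{0\}$. The parameters are
$$L=\lceil T^{2/3}\rceil,\qquad \Theta=c_1\sqrt{L\Lambda},\qquad \gamma=\frac1{c_2\Theta},\qquad q=\frac1{36d},$$
where $c_1,c_2,c_3$ are sufficiently large constants. All random choices below come from the shared seed.

> **Algorithm 1.** Set $\Psi\equiv0$. Repeat the following steps until slot $T$.
>
> 1. **Probes.** Let $\rho$ be the probability density on $\mathcal X$ proportional to $e^{\gamma\Psi}$, with mean $x_0$ and covariance $\Sigma$. Put $b_{\pm i}=\pm\frac1{10}\Sigma^{1/2}e_i$ and $x_j=x_0+b_j$ for $j\in J$. Reset the scalars $W_j,N_j$ and the vectors $H_j$ to zero.
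>
> 2. **Play.** In each slot, draw an independent label. Each label "survey $j$" ($j\in J_0$) and each label "bet $j$" ($j\in J$) has probability $q$. Otherwise the label is "rest".
>    - *Rest:* play $x_0$.
>    - *Survey $j$:* play $x_j$ and add $V_t(x_j)/q$ to $W_j$. Each user adds its block of $A_t^\top F'(z(t))/q$ to its block of $H_j$.
>    - *Bet $j$:* let $\alpha$ be $\frac12+N_j/(8\Theta)$, clipped to $[\frac14,\frac34]$. With probability $\alpha$, play $x_j$ and add $V_t(x_j)/\alpha$ to $N_j$. Otherwise, play $x_0$ and subtract $V_t(x_0)/(1-\alpha)$ from $N_j$.
>
>    Stop as soon as $\max_j|W_j-W_0|\ge\Theta$, or after $L$ slots. Let $\tau$ be the number of slots played.
>
> 3. **Exchange.** In turn, the users broadcast their blocks of $H_j-\tau\pi'(x_j)$, $j\in J_0$, rounded to integers and written with a fixed number $O(\Lambda)$ of bits. Let $G_j$ be the decoded vectors.
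>
> 4. **Update.** Add to $\Psi$ the concave function
> $$U(p)=\min_{j\in J_0}\big\{\langle G_0,x_j-x_0\rangle+\langle G_j,p-x_j\rangle\big\}.$$

We show in Appendix A that the probes lie in the interior of $\mathcal X$. All powers used are therefore feasible and positive. Our main result is the following.

**Theorem 1.** *For all $K,S\ge1$, all convex Lipschitz prices and every admissible channel sequence, Algorithm 1 is a distributed policy with*
$$\operatorname{Reg}_T\le C\,T^{1/3}\log^2T .$$

*Proof:* See Appendix A. ∎

The role of the bets can be seen informally as follows. Suppose that a probe's advantages $y_t$ over $x_0$ add up to $Y$ during an epoch. Updating the score only at the end of the epoch then costs about $\gamma Y^2$. Meanwhile, a stake proportional to the running sum of the $y_t$ earns a multiple of
$$\sum\nolimits_ty_t\sum\nolimits_{t'<t}y_{t'}=\tfrac12Y^2-\tfrac12\sum\nolimits_ty_t^2 .$$
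The first term cancels the cost of the delay, and curvature controls the second. The users do not know the running sum, but an unbiased estimate earns the same amount on average. The estimate has noise of order $\sqrt L$, which forces $\gamma\lesssim1/\sqrt L$. Up to logarithms, the regret is then $\sqrt L+T/L$, where $T/L$ counts exchanges.

*Remark 1.* The shared seed can be obtained from the channel. In one initial slot, let user 1 transmit with a uniformly random power on subcarrier 1, with all other powers fixed. Then $z_1$ is uniform on an interval of length at least $c$. The fractional part of $Tz_1$ is thus within $O(1/T)$ of uniform in total variation, and using it as the seed adds $O(1)$ to the regret.

### B. A matching lower bound

Some systems are trivial: for instance, silence is optimal in every slot if prices are steep enough. To exclude such cases, consider flat-rate pricing ($\pi_k\equiv0$ for all users) and a state in which all users have the same gain vector. The potential then depends only on $\sum_kp_k$. It has a maximizer of the form $p_k=P_k\bar p$, with $\bar p$ in $\mathcal D=\{x\in\mathbb R_+^S:\sum_sx_s\le1\}$. We assume:

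**(N)** *For some such state in the interior of the admissible range, $\bar p$ is not a vertex of $\mathcal D$.*

By symmetry, (N) holds for the unpriced channel whenever $S\ge2$. For $S=1$, it holds whenever $\log z-\pi_0(z)$ is maximized in $(\sigma_-^2,z_+)$. This covers linear pricing with $I_1/\lambda_0$ in that interval, and violation pricing with $\lambda_0\ge1$ and $I_1$ in that interval.

**Theorem 2.** *Assume that $K\ge3$, that pricing is flat-rate, and that (N) holds. Then there is $c>0$ such that every distributed policy has $\operatorname{Reg}_T\ge c\,T^{1/3}$ on some admissible sequence of gains and noise levels. Consequently, the minimax collective regret of distributed policies lies between $c\,T^{1/3}$ and $C\,T^{1/3}\log^2T$.*

*Proof:* See Appendix B. ∎

*Remark 2.* Theorem 2 allows unlimited computation, shared randomness and arbitrary analog signalling. Under flat-rate pricing, the functions $-V_t$ are exp-concave losses with a uniform constant, so a controller that sees all gains attains $O(\log T)$ [7]. The gap is therefore due to the users' local information.

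*Remark 3.* Some restriction on user-specific prices is necessary in Theorem 2. If all of them are strongly convex, projected gradient ascent is a distributed policy with regret $O(\log T)$ [7].

## IV. Imperfect Channel Knowledge

Suppose now that the receiver still reports $z(t)$ exactly, but that user $k$ observes only $g_{ks}(t)+e_{ks}(t)$. We assume that the error vectors $e(t)$ have mean zero and are independent across slots and of the seed. Their entries are bounded in absolute value by a known $\nu\in(0,1]$.

**Theorem 3.** *The following bounds hold with constants independent of $\nu$.*

*(i) For all convex Lipschitz prices and every admissible sequence, Algorithm 1 run with the estimated gains and $L=\lceil T^{2/3}+\nu T\rceil$ satisfies*
$$\operatorname{Reg}_T\le C\big(T^{1/3}+\sqrt{\nu T}\big)\log^2T .$$

*(ii) Under the hypotheses of Theorem 2, there is an error law for which every distributed policy has worst-case regret at least $c\,(T^{1/3}+\nu\sqrt T)$. The bound $c\,\nu\sqrt T$ also holds for a controller that sees all the estimates.*

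*Proof:* See Appendices A and B. ∎

Under the hypotheses of Theorem 2, the optimal exponent is thus $1/3$ for $\nu\le T^{-1/3}$ and $1/2$ for fixed $\nu$. Our bounds do not match between these two regimes.

## V. Conclusions

We studied distributed power control on a priced multi-carrier uplink whose bounded channel sequence is arbitrary but fixed in advance. Exact local measurements suffice for collective regret $T^{1/3}$ up to logarithms. For nondegenerate flat-rate systems with at least three users, no distributed policy has a smaller exponent.

These results concern the dependence on $T$. We have not optimized the dependence on the network size or the cost of computing the probes, and we assume that users follow the protocol. The optimal rate remains open for two users, for constant background noise, for channels that react to past transmissions, and for intermediate error levels in Theorem 3.

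## Appendix: Technical Proofs

### A. The upper bounds

We prove Theorems 1 and 3(i) together, taking $\nu\in[0,1]$ and $L=\lceil T^{2/3}+\nu T\rceil$. Fix the channel sequence and a maximizer $p^*$ in (1). In this subsection, the constants $C$ do not depend on $c_1$ or $c_2$ until the last display. We choose $c_3$ first, then $c_2$, then $c_1$.

**Geometry of the probes.** We use the following facts from [19, Sec. 5]. Linear images of log-concave laws are log-concave. If a real log-concave variable $X$ has mean 0 and variance 1, then its density is at most 1, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>r)\le e^{1-r}$. Hence
$$\mathbb P(X\ge\tfrac15)\ge\tfrac1e-\tfrac15>\tfrac16,\qquad \log\mathbb Ee^{\lambda X}\le C\lambda^2\quad\text{for }|\lambda|\le\tfrac12. \tag{3}$$

The density $\rho$ is log-concave because $\Psi$ is concave. Under $\rho$, the variable $\langle h,p-x_0\rangle$ has mean zero and variance
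$$\|h\|_\Sigma^2=100\sum\nolimits_{i=1}^d\langle h,b_i\rangle^2 .$$
In particular, $|\langle h,2b_j\rangle|\le\|h\|_\Sigma/5$, so (3) gives
$$\rho\{p:\langle h,p-x_0-2b_j\rangle\ge0\}\ge\tfrac16\qquad\text{for all }h\in\mathbb R^d,\ j\in J. \tag{4}$$
No hyperplane can therefore strictly separate $x_0+2b_j$ from $\mathcal X$, so this point belongs to $\mathcal X$. Since $x_0$ is interior, so is $x_j$.

**Separating the randomness.** Generate the bets with independent uniform coins. Let $\mathcal G$ be the $\sigma$-field generated by the labels, the broadcast signs and the estimation errors. The quantities $W_j$ and $H_j$ use survey slots only. By induction over epochs, all epoch boundaries, probes and decoded vectors are $\mathcal G$-measurable. The betting coins are independent of $\mathcal G$.

If the horizon interrupts the last epoch, we define its $G_j$ to be the correctly rounded vectors and carry out its update for the purposes of the analysis.

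Within one epoch, number the slots of Step 2 as $t=1,\dots,\tau$. For $j\in J$, put
$$y_{t,j}=V_t(x_j)-V_t(x_0),\qquad Y_j(t)=\sum_{t'\le t}y_{t',j},\qquad B_j(t)=\sum_{t'\le t}\mathbf 1\{\text{bet }j\text{ at }t'\}\,y_{t',j}.$$
We omit the argument when $t=\tau$, and define
$$Y=\max_j|Y_j|,\qquad D=\max_j\frac{-Y_j-Y_{-j}}2 .$$
Applying (2) from $x_0$ to $x_j$ and to $x_{-j}$ gives
$$0\le\tfrac\mu2\sum\nolimits_t\|A_tb_j\|^2\le D\le Y. \tag{5}$$

**Lemma 1.** *Conditionally on the previous epochs, the following hold with probability at least $1-T^{-2}$, where $\Xi=C(\Lambda+\nu\sqrt{L\Lambda})$.*

*(a) For all $j\in J$ and $t\le\tau$, $\ |W_j(t)-W_0(t)-Y_j(t)|\le C\sqrt{L\Lambda}$.*

*(b) For all $j\in J$ and $t\le\tau$, $\ |B_j(t)-qY_j(t)|^2\le C\Lambda\sum_{t'\le t}y_{t',j}^2$.*

*(c) The exchange is decoded correctly. Moreover, for all $j\in J_0$ and $p\in\{p^*\}\cup\{x_i:i\in J_0\}$,*
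$$\sum\nolimits_{t\le\tau}[V_t(p)-V_t(x_j)]\le\langle G_j,p-x_j\rangle+\Xi .$$

*Proof.* Given the previous epochs, the probes are fixed, and so are their values and supergradients in all future slots. Extend the epoch's label sequence to the horizon. We apply Hoeffding's inequality at each deterministic length and take a union bound over the at most $T$ lengths. This proves (a) and (b).

For (c), let $a=\sum_{t\le\tau}\|A_t(p-x_j)\|^2$. With exact gains,
$$\Big\langle H_j-\tau\pi'(x_j)-\sum_tv_t(x_j),\,p-x_j\Big\rangle=\sum_t\Big(\frac{\mathbf 1\{\text{survey }j\text{ at }t\}}q-1\Big)\big\langle F'(z_t(x_j)),A_t(p-x_j)\big\rangle .$$
The same argument bounds the absolute value of this sum by $C\sqrt{\Lambda a}\le\frac\mu2a+C\Lambda$. Estimation errors add independent centered terms bounded by $C\nu$, whose partial sums are bounded by $C\nu\sqrt{L\Lambda}$ with the required probability. Rounding adds at most $C$. Summing (2) over the epoch cancels the term $\frac\mu2a$ and gives the stated inequality.

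It remains to check the decoding. When user $k$ broadcasts a bit, the variables $\xi_tz_1(t)$ are conditionally independent and bounded. Their means have the sign of the bit and magnitude at least $g_-P_k/(4S)$. For large $c_3$, Hoeffding's inequality and a union bound over the $O(\Lambda)$ bits finish the proof. ∎

Call an epoch *good* if (a)–(c) hold. This is a $\mathcal G$-measurable property. The increments of $W_j$ are bounded, so for large $c_1$ every good epoch satisfies
$$|Y_j(t)|\le2\Theta,\qquad |B_j(t)|\le\Theta\quad(t\le\tau),\qquad \Xi\le\Theta. \tag{6}$$
If a good epoch stops because the threshold is reached, then (a) also gives
$$Y\ge\Theta/2. \tag{7}$$

The next lemma bounds the cost of a delayed update. Its negative term will pay for the probing.

**Lemma 2.** *If $c_2\ge120\sqrt d$, then there is $C_0$, depending only on $d$, such that every good epoch satisfies*
$$I:=\gamma^{-1}\log\int e^{\gamma U}d\rho\ \le\ C_0\gamma Y^2-\frac D{12}+C\,\Xi .$$

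*Proof.* Write $U=\ell-\phi$, where
$$\ell(p)=\langle G_0,p-x_0\rangle,\qquad \phi(p)=\max_{j\in J_0}\langle G_0-G_j,p-x_j\rangle\ge0 .$$
By the Cauchy–Schwarz inequality,
$$I\le\frac1{2\gamma}\log\int e^{2\gamma\ell}d\rho+\frac1{2\gamma}\log\int e^{-2\gamma\phi}d\rho. \tag{8}$$

Lemma 1(c), applied from $x_0$ to $x_{\pm j}$, gives $|\langle G_0,b_j\rangle|\le Y+\Xi$. Hence $\|G_0\|_\Sigma\le10\sqrt d\,(Y+\Xi)$, and $2\gamma\|G_0\|_\Sigma\le\frac12$ by (6). By (3), the first term of (8) is at most $C_0\gamma(Y^2+\Xi^2)\le C_0\gamma Y^2+C_0\Xi$.

For the second term, let $m_j=\langle G_0-G_j,b_j\rangle$. Lemma 1(c), applied from $x_j$ to $x_0$, gives $-\langle G_j,b_j\rangle\ge-Y_j-\Xi$. Since $b_{-j}=-b_j$,
$$m_j+m_{-j}\ge-Y_j-Y_{-j}-2\Xi .$$
Thus $m_j\ge D-\Xi$ for some $j$. On the halfspace in (4) with $h=G_0-G_j$, we have $\phi(p)\ge\langle h,p-x_j\rangle\ge m_j$.

Put $m=[D-\Xi]_+$. Then $\rho\{\phi\ge m\}\ge\frac16$, and $2\gamma m\le1$ by (5) and (6). Therefore
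$$\int e^{-2\gamma\phi}d\rho\le1-\tfrac16(1-e^{-2\gamma m})\le1-\tfrac16\gamma m .$$
The second term of (8) is thus at most $-m/12\le-(D-\Xi)/12$. ∎

We next compute the profit of the bets.

**Lemma 3.** *In a good epoch, for each $j\in J$,*
$$\mathbb E\Big[\sum_{t:\ \text{bet }j}\big(V_t(p(t))-V_t(x_0)\big)\,\Big|\,\mathcal G\Big]\ge\frac{B_j}2+\frac{q^2Y_j^2}{32\Theta}-C\Lambda .$$

*Proof.* Write $y_t=y_{t,j}$ and $\bar y=Y_j/\tau$. The quantity $y_t$ differs from $F(z_t(x_j))-F(z_t(x_0))$ by a term that does not depend on $t$. Since $F$ is Lipschitz on the range of received powers and $|\bar y|\le C$, (5) and (6) give
$$\sum\nolimits_ty_t^2=\sum\nolimits_t(y_t-\bar y)^2+\bar y\,Y_j\le C\sum\nolimits_t\|A_tb_j\|^2+CY\le C\Theta. \tag{9}$$

Now condition on $\mathcal G$, which fixes $\tau$, the labels and the $y_t$. Then $N_j(t)-B_j(t)$ is a martingale with bounded increments that starts at zero. By (6) and Azuma's inequality, $|N_j(t)|>2\Theta$ has probability at most $T^{-3}$ when $c_1$ is large. Outside this event, the next bet is not clipped. Since $|N_j(t)|\le CT$ always, the betting probability in slot $t$ satisfies
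$$\mathbb E[\alpha_t\mid\mathcal G]=\frac12+\frac{B_j(t-1)}{8\Theta}+O(T^{-2}).$$
The conditional expectation in the statement is therefore
$$\sum_{t:\ \text{bet }j}y_t\,\mathbb E[\alpha_t\mid\mathcal G]=\frac{B_j}2+\frac1{16\Theta}\Big(B_j^2-\sum_{t:\ \text{bet }j}y_t^2\Big)+O(T^{-1}).$$
By Lemma 1(b) and (9), $B_j^2\ge\frac12q^2Y_j^2-C\Lambda\Theta$. Substituting this bound and (9) proves the claim. ∎

*Proof of Theorems 1 and 3(i).* We mark the quantities of epoch $e$ with a superscript. Let $\mathcal E$ be the event that all epochs are good. There are at most $T$ epochs, so $\mathbb P(\mathcal E^c)\le1/T$.

In a good epoch, apply Lemma 1(c) from $x_0$ to $x_j$ and from $x_j$ to $p^*$. Adding the two inequalities and minimizing over $j$ gives
$$\sum\nolimits_t[V_t(p^*)-V_t(x_0)]\le U(p^*)+2\Xi. \tag{10}$$

On $\mathcal E$, the final score $\Psi=\sum_eU^e$ is $CT$-Lipschitz. It is therefore at least $\Psi(p^*)-C$ on the set $(1-\frac1T)p^*+\frac1T\mathcal X$, which has relative volume $T^{-d}$. The increments $I^e$ telescope, so
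$$\sum\nolimits_eI^e=\gamma^{-1}\log\Big(\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}e^{\gamma\Psi}\Big)\ge\sum\nolimits_eU^e(p^*)-C-\frac{d\Lambda}\gamma. \tag{11}$$

The gain over $x_0$ from the surveys, together with the terms $B_j/2$ of Lemma 3, equals
$$M=\sum_t\sum_{j\in J}\Big(\mathbf 1\{\text{survey }j\text{ at }t\}+\tfrac12\mathbf 1\{\text{bet }j\text{ at }t\}\Big)y_{t,j}.$$
Each label is independent of the past, which determines the current probes and whether the slot belongs to Step 2. Since $\sum_{j\in J}Y_j\ge-2dD$ and $q=1/(36d)$, we obtain
$$\mathbb E\sum\nolimits_eM^e=\tfrac32q\,\mathbb E\sum\nolimits_e\sum\nolimits_jY_j^e\ge-\tfrac1{12}\,\mathbb E\sum\nolimits_eD^e. \tag{12}$$

Each exchange lasts $O(\Lambda^2)$ slots, and each slot contributes at most $C$ to the regret. Combine (10), (11) and Lemmas 2 and 3, and take $c_2\ge64C_0/q^2$. On $\mathcal E$, the expected regret given $\mathcal G$ is then at most
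$$C+\frac{d\Lambda}\gamma-\sum_e\Big(M^e+\frac{D^e}{12}\Big)+\sum_e\Big[C(\Xi+\Lambda^2)-\frac{q^2(Y^e)^2}{64\Theta}\Big]. \tag{13}$$

By (12), the first sum has nonnegative expectation. Both this sum and the realized regret are $O(T)$ in absolute value, so the event $\mathcal E^c$ contributes only $O(1)$.

In the last sum, consider an epoch stopped by the threshold. By (7), its term is at most $C\sqrt{L\Lambda}-q^2\Theta/256$, which is negative for large $c_1$. There are at most $T/L+1$ other epochs. With $c_1$ and $c_2$ now fixed, we conclude that
$$\operatorname{Reg}_T\le C\sqrt L\,\Lambda^{3/2}+C\Big(\frac TL+1\Big)\big(\Lambda^2+\nu\sqrt{L\Lambda}\big)\le C\big(T^{1/3}+\sqrt{\nu T}\big)\Lambda^2. \qquad∎$$

### B. The lower bounds

**Information bounds.** Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, so that $\operatorname{TV}\le\sqrt2\,\mathsf h$. For $r>0$, let $f_r$ be the density proportional to $(r^2-x^2)_+^2$. Since $\int((\sqrt{f_r})')^2=C/r^2$, we have
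$$\mathsf h^2\big(f_r,f_r(\cdot-a)\big)\le Ca^2/r^2. \tag{14}$$

We also use the following rule for two sequentially generated laws. If the squared Hellinger distances between their conditional kernels sum to at most $H$ along every path, then
$$\mathsf h^2(P,Q)\le H. \tag{15}$$
This follows by induction on the number of steps. If the first kernels have squared distance $a$, the remaining budget is $H-a$, and the total affinity is at least $(1-a)(1-H+a)\ge1-H$.

**The channel laws.** Let $g^\circ\in\mathbb R^S$ be the common gain vector of the state in (N), and let $A^\circ$ be its gain matrix. Let $p_k^\circ=P_k\bar p$ be its maximizer, and $z^\circ$ the resulting received power. By optimality, $F$ has a supergradient $\lambda$ at $z^\circ$ with
$$\langle\lambda,A^\circ(p-p^\circ)\rangle\le0\qquad\text{for all }p\in\mathcal X. \tag{16}$$
Since $\bar p$ is not a vertex, there is a nonzero $b\in\mathbb R^S$ with $p_k^\circ\pm b\in\mathcal X_k$ for all $k$. After relabeling subcarriers and possibly changing the sign of $b$, we may assume that $b_1>0$.

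Fix a small $r>0$. Let $\zeta\in\mathbb R^S$ have independent coordinates with density $f_r$, let $\omega$ be an independent fair sign, and put $\eta=\zeta+r\omega e_1$.

Near $z^\circ$, the function $z\mapsto\mathbb EF(z+\eta)$ is differentiable and within $O(r)$ of $F$. The strongly concave function $F-\langle\lambda,\cdot\rangle$ is maximized at $z^\circ$. Its smoothed version therefore has a local maximizer $\bar z=z^\circ+O(\sqrt r)$. It follows that
$$\mathbb EF'(\bar z+\eta)=\lambda,\qquad \kappa:=-\mathbb E[\omega F_1'(\bar z+\eta)]\ge\mu r, \tag{17}$$
where the inequality follows from strong concavity along $e_1$.

For $\theta\in\{0,\pm1\}$ and $0<\epsilon\le r$, define a *slot of type $\theta$* as follows. For $k\ne3$, the variables $g_{ks}-g_s^\circ$ have density $f_r$ and are independent of each other and of $(\zeta,\omega)$. The remaining parameters are
$$g_3=\tfrac12(g_1+g_2)+\epsilon\theta\omega e_1,\qquad \sigma^2=\bar z+\eta-Ap^\circ ,$$
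where $A$ is the resulting gain matrix. These states are admissible when $r$ is small enough. We fix such an $r$, and constants may depend on it from now on.

For a profile $p=p^\circ+\delta$, put
$$\Delta_k=\delta_k+\tfrac12\delta_3\quad(k=1,2),\qquad \Delta_k=\delta_k\quad(k\ge4),\qquad \chi(p)=\sum\nolimits_{k\ne3}\|\Delta_k\|^2 .$$
The received power is $\bar z+\eta+A\delta$, where
$$(A\delta)_s=\sum\nolimits_{k\ne3}g_{ks}\Delta_{ks}+\epsilon\theta\omega\,\delta_{31}\mathbf 1\{s=1\}. \tag{18}$$

Let $\bar V_\theta(p)$ be the expected potential in a slot of type $\theta$, and let $\bar V=\mathbb EF(\bar z+\eta)$. By (17),
$$\mathbb E\langle F'(\bar z+\eta),A\delta\rangle=\langle\lambda,A^\circ\delta\rangle-\kappa\epsilon\theta\delta_{31}.$$
For $\theta=0$, independence of the gains in (18) gives $\mathbb E\|A\delta\|^2\ge c\chi(p)$. Applying (2) at $p^\circ$ and using (16), we get
$$\bar V_0(p)\le\bar V-c\chi(p),\qquad \bar V_\theta(p)\le\bar V-\kappa\epsilon\theta\delta_{31}. \tag{19}$$

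For $\theta=\pm1$, define the comparator $p^\theta$ by $\delta_3=-\theta b$, $\delta_1=\delta_2=\theta b/2$, and $\delta_k=0$ for $k\ge4$. All its $\Delta_k$ vanish, so $\bar V_0(p^\theta)=\bar V$. Moreover, $\bar V_\theta(p^\theta)=\psi(r-\epsilon b_1)$, where $\psi(x)=\mathbb EF(\bar z+\zeta+x\omega e_1)$. Since $\psi(r)=\bar V$ and $\psi'(r)=-\kappa$, all sufficiently small $\epsilon$ satisfy
$$\bar V_\theta(p^\theta)\ge\bar V+\tfrac12\kappa\epsilon b_1. \tag{20}$$

Now draw the slots independently, with type $\theta$ in a window of $n$ consecutive slots and type 0 elsewhere. Write $\mathbb E_\theta$ for the expectation under this process, and consider a policy with worst-case regret $\mathcal R$. Compare the policy with $p^\theta$. By (19), slots outside the window contribute nonnegative expected regret. Averaging over $\theta=\pm1$ and using (19) and (20) inside the window gives
$$\mathcal R\ge\frac{\kappa\epsilon}2\sum_{t\in\text{window}}\Big(b_1+\mathbb E_{+1}\delta_{31}(t)-\mathbb E_{-1}\delta_{31}(t)\Big). \tag{21}$$

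*Proof of Theorem 2.* Take $n=\lfloor T^{2/3}\rfloor$ and $\epsilon=\beta/\sqrt n$, where $\beta>0$ is a small constant chosen at the end. The constants $c,C$ below do not depend on $\beta$.

*Step 1: finding a quiet window.* If all slots have type 0, comparison with $p^\circ$ and (19) give $\sum_t\mathbb E_0\chi(p(t))\le C\mathcal R$. There are at least $T^{1/3}/2$ disjoint windows. Either $\mathcal R\ge c\beta^3T^{1/3}$ and we are done, or some window satisfies
$$\mathbb E_0X\le\beta^3,\qquad X=\sum_{t\in\text{window}}\chi(p(t)). \tag{22}$$
Fix such a window. Let $P_\theta$ be the joint law of the seed, the history before the window, and the variables $(g(t),\omega(t),z(t))$ within it.

Let $Q_\theta$ be defined in the same way, except that the users receive the artificial feedback $z(t)=\bar z+\eta(t)$ within the window. Under $Q_\theta$, their actions have no effect on what anyone observes there.

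*Step 2: quiet play conveys little.* Let $E=\{X>\beta^2\}$. Define a third law $P_\theta'$ as follows. In slot $t$ of the window, it uses the true feedback if the sum of $\chi(p(t'))$ over the window up to and including $t$ is at most $\beta^2$. Otherwise it uses the artificial feedback. This choice is determined before the slot's channel is drawn.

The measures $P_\theta$ and $P_\theta'$ agree on $E^c$, so
$$\operatorname{TV}(P_\theta,P_\theta')\le P_\theta(E)=P_\theta'(E). \tag{23}$$
Given the past and $(g(t),\omega(t))$, the true and artificial feedback laws are translates of the law of $\zeta$ that differ by $A\delta$. By (14) and (18), their squared Hellinger distance is at most $C(\chi(p(t))+\epsilon^2)$. Along every path, the squared distances between the kernels of $P_\theta'$ and $Q_\theta$ thus sum to at most $C(\beta^2+n\epsilon^2)\le C\beta^2$. By (15),
$$\operatorname{TV}(P_\theta',Q_\theta)\le C\beta. \tag{24}$$
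Markov's inequality and (22) give $P_0(E)\le\beta$. Hence $\operatorname{TV}(P_0,Q_0)\le C\beta$.

*Step 3: no pair of users notices the change.* For $k\ne3$, let $\mathcal V_k$ consist of the seed, the earlier history, and the values of $(z,g_k,g_3)$ in the window. Choose $l\in\{1,2\}\setminus\{k\}$.

Under $Q_\theta$, the slots of the window are independent of each other and of the past. In each slot, condition on $\zeta$, $\omega$ and all the independent gains except $g_{l1}$. The only observed variable that remains random is $g_{31}$. Its law is a translate of $f_{r/2}$, and changing the type from 0 to $\theta$ shifts it by $\epsilon\theta\omega$. By (14) and (15),
$$\operatorname{TV}\big(Q_\theta|_{\mathcal V_k},\,Q_0|_{\mathcal V_k}\big)\le C\epsilon\sqrt n=C\beta. \tag{25}$$

*Step 4: the users stay quiet after the change.* For $k\ne3$, let
$$E_k=\Big\{\sum\nolimits_{t\in\text{window}}\|\Delta_k(t)\|^2>\beta^2/K\Big\}.$$
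Then $E\subset\bigcup_kE_k$. The vector $\Delta_k$ involves only the actions of users $k$ and 3. Since the policy is distributed, $E_k$ is determined by $\mathcal V_k$.

By (22), $P_0(E_k)\le K\beta$. Step 2 then gives $Q_0(E_k)\le C\beta$, and (25) gives $Q_\theta(E_k)\le C\beta$. Thus $Q_\theta(E)\le C\beta$. By (24), $P_\theta'(E)\le C\beta$ as well, so (23) and (24) yield
$$\operatorname{TV}(P_\theta,Q_\theta)\le C\beta\qquad\text{for }\theta=\pm1. \tag{26}$$

*Step 5: conclusion.* In the window, $\delta_{31}(t)$ is a bounded function of $\mathcal V_1$. By (25) and (26),
$$|\mathbb E_{+1}\delta_{31}(t)-\mathbb E_{-1}\delta_{31}(t)|\le C\beta .$$
Choose $\beta$ so small that $C\beta\le b_1/2$, $\beta\le r$, and (20) holds for all $\epsilon\le\beta$. Then (21) gives $\mathcal R\ge\kappa b_1\beta\sqrt n/4$. In both cases of Step 1, $\mathcal R$ is at least a constant multiple of $T^{1/3}$. ∎

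*Proof of Theorem 3(ii).* Let the errors $e_{ks}(t)$ be independent with density $f_\nu$. Users with exact gains can simulate these errors from the seed, so the bound of Theorem 2 still applies.

It remains to prove the bound $c\,\nu\sqrt T$ for a controller that sees all the estimates. The derivation of (21) did not use that the policy is distributed. Take the whole horizon as the window, with $\epsilon=\beta\nu/\sqrt T$.

In each slot, condition on the past, on $\omega$ and on the gains $g_k$, $k\ne3$. Changing $\theta$ from $-1$ to $+1$ shifts only two observed coordinates, the estimate of $g_{31}$ and the received power $z_1$. Both shifts are $O(\epsilon)$. All observed coordinates are conditionally independent, and these two have densities that are translates of $f_\nu$ and $f_r$.

By (14) and (15), the two laws of the complete observation sequence are within total variation $C\epsilon\sqrt T/\nu=C\beta$. For small $\beta$, (21) gives $\mathcal R\ge\kappa b_1\beta\nu\sqrt T/4$. For distributed policies, the larger of the two lower bounds is at least half their sum. ∎

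## References

[1] S. D'Oro, P. Mertikopoulos, A. L. Moustakas, and S. Palazzo, "Cost-efficient throughput maximization in multi-carrier cognitive radio systems," arXiv:1502.00588, 2015.

[2] S. Haykin, "Cognitive radio: Brain-empowered wireless communications," *IEEE J. Sel. Areas Commun.*, 2005.

[3] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Distributed learning policies for power allocation in multiple access channels," *IEEE J. Sel. Areas Commun.*, 2012.

[4] P. Mertikopoulos and E. V. Belmega, "Transmit without regrets: Online optimization in MIMO-OFDM cognitive radio systems," *IEEE J. Sel. Areas Commun.*, 2014.

[5] I. Stiakogiannakis, P. Mertikopoulos, and C. Touati, "Adaptive power allocation and control in time-varying multi-carrier MIMO networks," arXiv:1503.02155, 2015.

[6] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," arXiv:1508.07933, 2015.

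[7] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[8] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017, 2026.

[9] V. Kanade, Z. Liu, and B. Radunović, "Distributed non-stochastic experts," arXiv:1211.3212, 2012.

[10] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. COLT*, 2013.

[11] B. Larrousse and S. Lasaulce, "Coded power control: Performance analysis," in *Proc. IEEE ISIT*, 2013.

[12] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[13] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[14] T. M. Cover, "Universal portfolios," *Mathematical Finance*, 1991.

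[15] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," in *Proc. COLT*, 2008.

[16] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. Soc. Indust. Appl. Math.*, 1960.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[18] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *Proc. ICML*, 2015.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.
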